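\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LP}{\mathrm{LP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Approximate Strong Equilibria of Continuous Shortest Path\\ Interdiction Games: A Sharp Existence Threshold\\ and Polynomial-Time Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study shortest path interdiction games with continuous actions, in which several agents spend separate budgets to lengthen the arcs of one network. A profile is an \emph{$\alpha$-strong equilibrium} if no coalition can deviate so that each member's payoff grows by a factor greater than $\alpha$. We first prove that a $2$-strong equilibrium always exists, and that no smaller factor suffices, even with unit costs and budgets. We then give an algorithm that computes a $(2+2\ln\kappa+\epsilon)$-strong equilibrium in time polynomial in the input size and $1/\epsilon$. The parameter $\kappa$ measures how much the agents' costs differ. It is at most the number of agents, and at most the largest ratio between two agents' costs on the same arc. With identical costs, the algorithm therefore attains the best possible factor, up to $\epsilon$, for any network and any number of agents. With arbitrary costs, attaining the factor $2$ is PPAD-hard. We also give a decentralized Gauss-Seidel method that always stops, in polynomial time, at a $(\lceil\log_2m\rceil+2)$-approximate Nash equilibrium of a network with $m$ arcs. Finally, with identical costs we compute a $(3+\epsilon)$-strong equilibrium that achieves half of the centralized optimum, although every exact Nash equilibrium may lose a factor linear in the number of agents.
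\end{abstract}

\section{Introduction}

A shortest path interdictor spends a budget on lengthening arcs so as to delay an adversary who crosses a network. When there is one interdictor and lengths can be raised continuously, an optimal plan is the solution of a linear program \cite{FH77}. Often, however, a network is guarded by several agencies, each with its own budget, costs and adversary. An arc lengthened by one of them is then longer for every adversary, and their decisions form a game.

Sreekumaran, Hota, Liu, Uhan and Sundaram \cite{SHLUS15,SHLUS21} introduced this model as the \emph{decentralized shortest path interdiction} (DSPI) game. For continuous interdiction they proved that a Nash equilibrium exists and can be found by Lemke's algorithm, with no polynomial bound on the running time. They proposed Gauss-Seidel methods as decentralized heuristics, with convergence results only for agents who share a source and a target. They also showed that an equilibrium can fall short of the centralized optimum by a factor linear in the number of agents, and asked how this loss might be reduced.

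These difficulties lead to one question: \emph{can we efficiently find a good joint plan that the agents have little reason to abandon?} Interdictors are allies who can talk to each other, so such a plan should withstand deviations by groups as well as by individuals. The corresponding solution concept is Aumann's strong equilibrium \cite{Aum59}, in the multiplicative approximate form used for network design games \cite{Alb09}. We answer the question for continuous DSPI games. We are not aware of an earlier polynomial-time guarantee of constant or logarithmic order for these games, even against deviations by a single agent.

The closest earlier work concerns public goods and markets. Exact Nash equilibria of budget-aggregation games can be computed in polynomial time when all agents face the same prices and have special utilities, such as linear or Leontief ones \cite{BGSS23,BFGS25}. Lindahl equilibria and proportionally fair allocations give stability in the sense of the core \cite{Fol70,FGM16}. There, a deviating coalition forfeits what the others provide, whereas in our game it keeps that benefit. Garg, Tao and V\'egh \cite{GTV25} showed that maximizing Nash welfare gives a $2$-approximate equilibrium of a Fisher market with concave utilities. Our upper bound for identical costs is a coalitional, public-goods counterpart of that result. Anshelevich and Hoefer \cite{AH12} obtained a factor $2$ against pairs of agents in network contribution games. The additional obstacle in DSPI games is that costs depend on the agent and budgets cannot be transferred. A plan that maximizes a fixed welfare function may then spend an agent's whole budget on others and leave it with a very profitable deviation.

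We make four contributions. First, we determine the threshold for existence. Every continuous DSPI game has a $2$-strong equilibrium (Theorem~\ref{thm:exist}), and for every $\alpha<2$ some game with unit costs and budgets has no $\alpha$-strong equilibrium (Theorem~\ref{thm:lower}).

Second, we compute a $(2+2\ln\kappa+\epsilon)$-strong equilibrium in polynomial time (Theorem~\ref{thm:main}). The heterogeneity $\kappa$ equals $1$ for identical costs. It never exceeds the number of agents, the number of arcs, or the largest ratio between two agents' costs on one arc. When that ratio is bounded, the factor is a constant, independent of the network and of the number of agents. The algorithm starts from a scaled-down proportionally fair plan and carries out small parts of the profitable deviations. An agent's spending grows only logarithmically in its gain, so few agents overspend, and a reserve financed by everyone covers their excess. We also reach the factor $2+\epsilon$ when there is a fixed number of cost types (Theorem~\ref{thm:types}), and show that the factor $2$ is PPAD-hard to reach for arbitrary costs (Theorem~\ref{thm:hard}).

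Third, we give a Gauss-Seidel method in which each agent needs only its own data and the current network. With $m$ arcs, it stops after at most $\lceil\log_2m\rceil$ updates per agent, in any order of play, at a $(\lceil\log_2m\rceil+2)$-approximate Nash equilibrium (Theorem~\ref{thm:gs}).

Fourth, we combine stability with efficiency. With identical costs, we compute a $(3+\epsilon)$-strong equilibrium whose efficiency loss is at most $2$ (Proposition~\ref{prop:eff}).

We do not treat discrete interdiction, and we do not determine whether a constant factor is attainable in polynomial time for arbitrary costs.

Section~2 sets out the model, and Section~3 establishes the existence threshold. Section~4 contains the algorithms, the hardness result and the bounds on efficiency loss. Section~5 lists open problems, and the appendix gives the hardness reduction.

\section{Interdiction Games with Coalitional Deviations}

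\subsection{Formulation}

Let $G=(V,A)$ be a directed network with $m$ arcs, possibly parallel, and initial lengths $d^0\ge0$. Each agent $f\in\F=\{1,\dots,F\}$ has a budget $b^f>0$, a cost $c^f_e>0$ per unit of length added to arc $e$, and distinct nodes $s^f,t^f$ such that an $s^f$-$t^f$ path exists. In computational statements all data are rational. The quantities
\[
a^f_e=b^f/c^f_e\qquad\text{and}\qquad a_e=\sum_{f\in\F}a^f_e
\]
are the most that agent $f$, and all agents together, can add to arc $e$. For $z\in\Real^A_+$ we write
\[
\norm z_f=\sum_{e\in A}z_e/a^f_e
\]
for the fraction of its budget that agent $f$ needs in order to buy $z$.

A \emph{strategy} of agent $f$ is a vector $x^f\ge0$ with $\norm{x^f}_f\le1$. The sum $X=\sum_fx^f$ of a profile of strategies is its \emph{plan}, and $K$ denotes the set of all plans. The set $K$ is a polytope containing $0$, and $X\le a$ for every $X\in K$. A profile with a given plan can be found by linear programming.

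For any $X\in\Real^A_+$, let $\theta^f(X)$ be the length of a shortest $s^f$-$t^f$ path under the arc lengths $d^0+X$. This is the payoff of agent $f$. The function $\theta^f$ is continuous, nonnegative, nondecreasing and concave, and it is positive when all coordinates of $X$ are positive. In particular,
\begin{equation}\label{eq:scale}
\theta^f(\lambda X)\le\lambda\,\theta^f(X)\qquad\text{for all }\lambda\ge1.
\end{equation}

\begin{definition}
A profile $x$ with plan $X$ is an \emph{$\alpha$-strong equilibrium} if, for every nonempty $S\subseteq\F$ and all strategies $(z^g)_{g\in S}$, some $f\in S$ satisfies
\[
\theta^f\Big(\sum_{g\notin S}x^g+\sum_{g\in S}z^g\Big)\le\alpha\,\theta^f(X).
\]
It is an \emph{$\alpha$-approximate Nash equilibrium} if this holds whenever $|S|=1$.
\end{definition}

It is convenient to work with a stronger property. We call $X\in\Real^A_+$ \emph{$\alpha$-stable} if, for every nonempty $S$ and all strategies $(z^g)_{g\in S}$, some $f\in S$ satisfies
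\[
\theta^f\Big(X+\sum_{g\in S}z^g\Big)\le\alpha\,\theta^f(X).
\]
By monotonicity, every profile whose plan is $\alpha$-stable is an $\alpha$-strong equilibrium.

\subsection{Heterogeneity of Costs}

Let $\tau_f$ be the largest share that agent $f$ holds in the joint capacity to lengthen an arc. The \emph{heterogeneity} of the game is the sum of these shares:
\[
\tau_f=\max_{e\in A}\frac{a^f_e}{a_e},\qquad\kappa=\sum_{f\in\F}\tau_f.
\]
Two agents have the same \emph{cost type} if their cost vectors are proportional. For a type $T\subseteq\F$, put $a^T=\sum_{f\in T}a^f$. Then $a^f=\pi_fa^T$ for $f\in T$, where the numbers $\pi_f>0$ sum to $1$ over $T$.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(i)] Let $z\ge0$ and $f\in\F$. The vector $z$ can be split among all the agents so that each spends at most the fraction $\tau_f\norm z_f$ of its budget. Also, $a/m\in K$.
\item[(ii)] If there are $k$ cost types and $\rho=\max_{e,f,g}c^f_e/c^g_e$, then $1\le\kappa\le\min\{m,k,\rho\}$.
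\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let agent $g$ buy $z_ea^g_e/a_e$ on each arc $e$. It spends the fraction $\sum_ez_e/a_e\le\tau_f\norm z_f$ of its budget. For $z=a/m$ this fraction is $1$.

(ii) The shares $a^f_e/a_e$ sum to $1$ on each arc, so $1\le\kappa\le m$. For a type $T$ we have $\sum_{f\in T}\tau_f=\max_ea^T_e/a_e\le1$, so $\kappa\le k$. Finally, $a^g_e\ge b^g/(\rho c^f_e)$ gives $\tau_f\le\rho\,b^f/\sum_gb^g$, so $\kappa\le\rho$.
\end{proof}

\section{Structure and Analysis of Strong Equilibria}

\subsection{Existence at the Factor Two}

Following Negishi \cite{Neg60}, we look for welfare weights that agree with the shadow prices of the budgets. Let $\Delta$ be the set of probability vectors indexed by the cost types. For $0<\xi\le1/10$ and $q\in\Delta$, define
\begin{equation}\label{eq:wq}
w_f(q)=(1-\xi)\,\pi_f\,q_T+\xi/F\qquad(f\in T).
\end{equation}
These weights sum to $1$.

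\begin{lemma}\label{lem:negishi}
There are $q\in\Delta$ and $X^*\in K$ such that, with $w=w(q)$, the payoffs $v_f=\theta^f(X^*)$ are positive and
\begin{equation}\label{eq:negishi}
\sum_f\frac{w_f}{v_f}\,\theta^f\Big(Y+\sum_gz^g\Big)\le1+\frac1{1-\xi}\sum_gw_g\norm{z^g}_g
\end{equation}
for all $Y\in K$ and all $z^1,\dots,z^F\ge0$.
\end{lemma}

\begin{proof}
For $q\in\Delta$, maximize $\prod_f\theta^f(X)^{w_f(q)}$ over $K$. The maximum is positive because $a/m\in K$. By strict concavity of the logarithm, all maximizers have the same payoff vector $v(q)$. By the maximum theorem, $v(q)$ is continuous in $q$. Put
\[
H_q(Y)=\sum_fw_f(q)\,\theta^f(Y)/v_f(q).
\]
Moving a fraction $t$ of the way from a maximizer to $Y\in K$ gives payoffs of at least $(1-t)v_f(q)+t\theta^f(Y)$. Letting $t\downarrow0$ shows that $H_q(Y)\le1$. Hence $\max_KH_q=1$.

Write $\norm z_T=\sum_ez_e/a^T_e$, so that $\norm z_T=\pi_f\norm z_f$ for $f\in T$. The plans are exactly the sums $\sum_TY^T$ with $Y^T\ge0$ and $\norm{Y^T}_T\le1$. Let $Q(q)$ be the set of $p\in\Delta$ such that
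\[
H_q\Big(Y+\sum_TZ^T\Big)\le1+\sum_Tp_T\norm{Z^T}_T\qquad\text{for all }Y\in K\text{ and }Z^T\ge0.
\]
The correspondence $Q$ has convex values and a closed graph. To see that $Q(q)$ is nonempty, apply Lagrangian duality to the maximization of the concave function $H_q$. Slater's condition holds at $0$, so there is $\mu\ge0$ with
\[
H_q\Big(\sum_TY^T\Big)\le1+\sum_T\mu_T\big(\norm{Y^T}_T-1\big)\qquad\text{for all }Y^T\ge0.
\]
Setting every $Y^T=0$ gives $\sum_T\mu_T\le1$, and any $p\in\Delta$ with $p\ge\mu$ lies in $Q(q)$.

By Kakutani's theorem there is $q\in Q(q)$. Let $X^*$ be a corresponding maximizer. Taking $Z^T=\sum_{g\in T}z^g$ and using $q_T\pi_g\le w_g/(1-\xi)$ gives \eqref{eq:negishi}.
\end{proof}

\begin{theorem}\label{thm:exist}
Every continuous DSPI game has a $2$-stable plan, and hence a $2$-strong equilibrium.
\end{theorem}

\begin{proof}
Let a coalition $S$ choose strategies with sum $Z$, and apply \eqref{eq:negishi} with $Y=X^*$. No agent outside $S$ is harmed by the addition of $Z$, so
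\[
\sum_{f\in S}w_f\Big(\frac{\theta^f(X^*+Z)}{v_f}-1\Big)\le\frac1{1-\xi}\sum_{f\in S}w_f.
\]
Thus $X^*$ is $(1+1/(1-\xi))$-stable. Now let $\xi\downarrow0$ and take a limit point of these plans. A violation of $2$-stability at the limit would consist of finitely many strict inequalities. These would persist along the sequence, which is impossible.
\end{proof}

\subsection{Nonexistence below the Factor Two}

A coalition can nearly double its payoffs if it can finance a new common arc while giving up almost nothing. We construct a game in which every profile leaves such a coalition. The construction uses a sparse hypergraph, obtained by the deletion method of Erd\H os and Hajnal \cite{EH66}.

Consider a list $B_1,B_2,\dots$ of sets of agents, called \emph{blocks}. An \emph{increasing cycle} consists of indices $i_1<\dots<i_\ell$, with $\ell\ge2$, and distinct agents $f_1,\dots,f_\ell$ such that $f_{j-1},f_j\in B_{i_j}$ for all $j$. Here $f_0=f_\ell$.

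\begin{lemma}\label{lem:blocks}
For every integer $h\ge3$ and all large $F$, there is a list of blocks of size $h$ that has no increasing cycle, and such that every set of at least $F/(h+1)$ agents contains at least $h^2F$ blocks.
\end{lemma}

\begin{proof}
Let $C=8h^2(2h+2)^h$, and draw $CF$ blocks independently and uniformly. For large $F$, a fixed set of at least $F/(h+1)$ agents contains a given block with probability at least $(2h+2)^{-h}$. It therefore contains at least $8h^2F$ blocks in expectation. By the Chernoff bound, it contains fewer than $4h^2F$ with probability at most $e^{-h^2F}$. There are at most $2^F$ such sets, so with probability tending to $1$ each of them contains at least $4h^2F$ blocks.

A block contains two given agents with probability at most $(h/F)^2$. The expected number of increasing cycles is therefore at most
\[
\sum_{\ell\ge2}\frac{(CF)^\ell}{\ell!}\,F^\ell\Big(\frac hF\Big)^{2\ell}\le e^{Ch^2}.
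\]
With probability tending to $1$ there are at most $F$ of them. Delete one block from each.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\alpha<2$ there is a continuous DSPI game on an acyclic network, with all costs and budgets equal to $1$, that has no $\alpha$-strong equilibrium.
\end{theorem}

\begin{proof}
Choose $h\ge3$ with $2-3/(h+1)\ge\alpha$, and take the blocks of Lemma~\ref{lem:blocks}. Two agents share at most one block, since otherwise there would be an increasing cycle with $\ell=2$.

For each block $B$, create an arc $e_B$ with its own endpoints. For each agent $f$, create nodes $s^f$ and $t^f$. Add connecting arcs, labeled $f$, to form a path $P^f$ that leaves $s^f$, traverses the arcs $e_B$ with $f\in B$ in list order, and ends at $t^f$. All initial lengths are $0$. The network is acyclic.

We claim that $P^f$ is the only $s^f$-$t^f$ path. On any such path, the first and last connecting arcs have label $f$. The label can change only at a block containing both the old and the new label, and blocks are met in increasing order. Suppose that the label changes, and list the labels with consecutive repetitions removed. A shortest segment of this list between two equal labels yields an increasing cycle. This contradiction proves the claim.

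Now fix any profile $x$, with plan $X$. The total length bought is at most $F$, and each arc lies on at most $h$ of the paths $P^f$. Hence $\sum_f\theta^f(X)\le hF$, and the set
\[
L=\{f:\theta^f(X)\le h+1\}
\]
has at least $F/(h+1)$ members.

Say that $f$ \emph{relies on} an agent $g\ne f$ if $g$ adds more than $1/h$ to the length of $P^f$. Agent $g$ adds at most $h$ to all the paths together, so fewer than $h^2$ agents rely on $g$. Each pair of agents lies in at most one block. Therefore fewer than $h^2F$ blocks contain an agent who relies on another member. By Lemma~\ref{lem:blocks}, some block $B\subseteq L$ contains no such agent.

Let the members of $B$ move their entire budgets to $e_B$. A member $f$ loses at most $1$ from its own withdrawal and at most $(h-1)/h$ from the withdrawals of the others. It then gains $h$. Its new payoff is strictly greater than
\[
\theta^f(X)+h-2\ \ge\ \Big(1+\frac{h-2}{h+1}\Big)\theta^f(X)\ \ge\ \alpha\,\theta^f(X).
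\]
So $x$ is not an $\alpha$-strong equilibrium.
\end{proof}

The conclusion also holds for all sufficiently small positive initial lengths. Otherwise, a limit of $\alpha$-strong equilibria as $d^0\to0$ would be an $\alpha$-strong equilibrium of the game above.

\section{Computing an Approximate Strong Equilibrium}

The proof of Theorem~\ref{thm:exist} relies on a fixed point. In this section we replace it by polynomially many linear programs.

\subsection{Two Linear Programs}

By shortest path duality, $\theta^f(X)\ge u$ holds if and only if there are node potentials $p$ with $p_{t^f}-p_{s^f}\ge u$ and $p_j-p_i\le d^0_e+X_e$ for every arc $e=(i,j)$. Constraints of the form $\theta^f(X)\ge u$ can therefore be used in a linear program with variables $X$ and $u$. Our first program finds an approximately proportionally fair plan.

\begin{lemma}\label{lem:fair}
Let $w$ be a probability vector on $\F$ and let $0<\delta\le1$. In time polynomial in the input size and $1/\delta$, one can compute a plan $\bar X$ with positive coordinates such that
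\begin{equation}\label{eq:fair}
\sum_fw_f\,\frac{\theta^f(Y)}{\theta^f(\bar X)}\le1+\delta\qquad\text{for all }Y\in K.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\delta/3$ and $\ell_f=\nu\,\theta^f(a)/m>0$. Let $\phi_f$ be the continuous piecewise linear function with $\phi_f(0)=0$ that has slope $1/((1+\nu)^j\ell_f)$ on the interval
\[
(1+\nu)^j\ell_f\le u+\ell_f\le(1+\nu)^{j+1}\ell_f,\qquad j=0,1,\dots
\]
It is concave and increasing, and its one-sided slopes at $u$ lie between $1/(u+\ell_f)$ and $(1+\nu)/(u+\ell_f)$. Only $O(\nu^{-1}\log(m/\nu))$ pieces meet $[0,\theta^f(a)]$. Hence maximizing $\sum_fw_f\phi_f(\theta^f(X))$ over $K$ is a linear program of polynomial size.

Let $X^\circ$ be optimal, with payoffs $u_f$, and let $Y\in K$. Moving from $X^\circ$ toward $Y$ shows that $\sum_fw_f\phi'_f\cdot(\theta^f(Y)-u_f)\le0$, where $\phi'_f$ is the appropriate one-sided slope at $u_f$. Therefore
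\[
\sum_fw_f\frac{\theta^f(Y)}{u_f+\ell_f}\le\sum_fw_f\phi'_f\,\theta^f(Y)\le\sum_fw_f\phi'_f\,u_f\le1+\nu.
\]
The plan $\bar X=(X^\circ+\nu a/m)/(1+\nu)$ satisfies $\theta^f(\bar X)\ge(u_f+\ell_f)/(1+\nu)$, by concavity and \eqref{eq:scale}. Since $(1+\nu)^2\le1+\delta$, this gives \eqref{eq:fair}.
\end{proof}

Our second program tests all coalitions at once by letting agents take part fractionally. For $X\ge0$, $\beta>0$ and $0<\eta\le1$, let $\LP(X,\beta,\eta)$ be the following system in the variables $y_f\ge0$ and $z^f\ge0$:
\begin{equation}\label{eq:lp}
\sum_fy_f=\eta,\qquad\norm{z^f}_f\le y_f,\qquad
\theta^f\Big(X+\sum_gz^g\Big)\ge(1+\beta y_f)\,\theta^f(X)\qquad(f\in\F).
\end{equation}

\begin{lemma}\label{lem:test}
If $\LP(X,\beta,\eta)$ is infeasible, then $X$ is $(1+\beta)$-stable.
\end{lemma}

\begin{proof}
Suppose that a coalition $S$ violates $(1+\beta)$-stability. Multiply its strategies by $\eta/|S|$ and set $y_f=\eta/|S|$ for $f\in S$. Set $y_f=0$ and $z^f=0$ for $f\notin S$. The last constraint of \eqref{eq:lp} holds by concavity for $f\in S$, and by monotonicity for $f\notin S$.
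\end{proof}

\subsection{Shared Reserve Algorithm (Algorithm 1)}

Call a rational number $\gamma$ \emph{admissible} if either $\gamma=\kappa$, or
\begin{equation}\label{eq:adm}
2\le\gamma<\kappa\qquad\text{and}\qquad\gamma-\ln\gamma\ge1+\ln\kappa.
\end{equation}
In the first case a fair plan suffices. In the second case, think of each budget as divided into three parts. A fraction $1/\gamma$ buys a scaled-down fair plan. A fraction $1-2/\gamma$ pays for the agent's part in later deviations. The remaining $1/\gamma$ goes to a shared reserve, which covers agents whose deviations cost more. The algorithm itself never checks a budget. The analysis shows that the reserve is large enough, up to a small error that is removed by scaling.

\begin{algorithm}[ht]
\caption{Shared Reserve Algorithm}\label{alg:reserve}
\begin{algorithmic}
\State Input: an admissible $\gamma$ and an accuracy $0<\xi\le1/10$.
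\State Compute $\bar X$ by Lemma~\ref{lem:fair}, with $w_f=(1-\xi)\tau_f/\kappa+\xi/F$ and $\delta=\xi^2/F$.
\State \textbf{if} $\gamma=\kappa$ \textbf{then return} $\bar X$.
\State Set $X\leftarrow\bar X/\gamma$, \ $\beta\leftarrow(1+\xi)\gamma$, \ $\eta\leftarrow\xi/\beta$, \ $i\leftarrow1$.
\While{$\LP(X,\beta,\eta)$ has a solution $(y,z)$}
\State Round each $z^f_e$ up to an integer multiple $\hat z^f_e$ of $\xi2^{-i}a^f_e/m$.
\State Set $X\leftarrow X+\sum_f\hat z^f$ and $i\leftarrow i+1$.
\EndWhile
\State \textbf{return} $X/(1+5\xi)$.
\end{algorithmic}
\end{algorithm}

Since $(1+\delta)/(1-\xi)\le1+2\xi$, inequality \eqref{eq:fair} gives
\begin{equation}\label{eq:taufair}
\sum_f\tau_f\,\frac{\theta^f(Y)}{\theta^f(\bar X)}\le(1+2\xi)\,\kappa\qquad\text{for all }Y\in K.
\end{equation}

\begin{lemma}\label{lem:reserve}
Assume \eqref{eq:adm}, and let $\sigma_f$ be the sum of the values $y_f$ over the completed iterations. Initially and after every iteration,
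\begin{equation}\label{eq:growth}
\theta^f(X)\ge\frac{e^{\gamma\sigma_f}}{\gamma}\,\theta^f(\bar X)\quad\text{for all }f,\qquad\text{and}\qquad\frac X{1+5\xi}\in K.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds initially by \eqref{eq:scale}. An iteration multiplies $\theta^f(X)$ by at least $1+\beta y_f$. Since $\beta y_f\le\xi$,
\[
\ln(1+\beta y_f)\ge\frac{\beta y_f}{1+\beta y_f}\ge\frac{\beta y_f}{1+\xi}=\gamma y_f.
\]
So the first claim is preserved.

For the second claim, write $X=\bar X/\gamma+\sum_f(Z^f+R^f)$. Here $Z^f$ is the sum of the vectors $z^f$, and $R^f$ is the sum of their rounding increments. Then $\norm{Z^f}_f\le\sigma_f$ and $\norm{R^f}_f\le\xi$.

Charge agent $f$ for its part of $\bar X/\gamma$, for $R^f$, and for as much of $Z^f$ as the fraction $1-2/\gamma$ of its budget can buy. Split the remainder of each $Z^f$ among all the agents, using Lemma~\ref{lem:kappa}(i). Each agent then spends at most the fraction
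\[
\Lambda=1-\frac1\gamma+\xi+E,\qquad\text{where}\quad E=\sum_f\tau_f\Big(\sigma_f-1+\frac2\gamma\Big)_+,
\]
of its budget. Thus $X/\Lambda\in K$, and it suffices to show that $\Lambda\le1+5\xi$. We may assume that $\Lambda>1$.

By \eqref{eq:scale}, $\theta^f(X)\le\Lambda\,\theta^f(X/\Lambda)$. The first claim and \eqref{eq:taufair}, applied to $Y=X/\Lambda$, now give
\begin{equation}\label{eq:moment}
\sum_f\tau_f\,e^{\gamma\sigma_f}\le(1+2\xi)\,\gamma\kappa\Lambda.
\end{equation}
We have $t_+\le e^{t-1}$ for all real $t$, and $e^{\gamma-1}\ge\gamma\kappa$ by \eqref{eq:adm}. Hence
\[
\Big(\sigma_f-1+\frac2\gamma\Big)_+=\frac{(\gamma\sigma_f-\gamma+2)_+}{\gamma}\le\frac{e^{\gamma\sigma_f+1-\gamma}}{\gamma}\le\frac{e^{\gamma\sigma_f}}{\gamma^2\kappa}.
\]
Together with \eqref{eq:moment}, this yields $E\le(1+2\xi)\Lambda/\gamma$. Substituting into the definition of $\Lambda$, and using $\gamma\ge2$ and $\xi\le1/10$, we obtain
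\[
\Lambda\le\frac{\gamma-1+\gamma\xi}{\gamma-1-2\xi}\le\frac{1+2\xi}{1-2\xi}\le1+5\xi.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider any continuous DSPI game, an admissible $\gamma$, and $0<\epsilon\le1$. Algorithm~\ref{alg:reserve}, with $\xi=\epsilon/(7(1+\gamma))$, returns a $(1+\gamma+\epsilon)$-stable plan in time polynomial in the input size and $1/\epsilon$. In particular, a $(2+2\ln\kappa+\epsilon)$-stable plan, and hence a $(2+2\ln\kappa+\epsilon)$-strong equilibrium, can be computed within such a time bound.
\end{theorem}

\begin{proof}
Suppose first that $\gamma=\kappa$. Let a coalition $S$ choose strategies with sum $Z$, and put $\tau_S=\sum_{f\in S}\tau_f$ and $w_S=\sum_{f\in S}w_f$. By Lemma~\ref{lem:kappa}(i), $Z/\tau_S\in K$, and so $(\bar X+Z)/(1+\tau_S)\in K$. From \eqref{eq:scale}, \eqref{eq:fair} and monotonicity,
\[
\sum_{f\in S}w_f\Big(\frac{\theta^f(\bar X+Z)}{\theta^f(\bar X)}-1\Big)\le(1+\delta)(1+\tau_S)-1\le\big(\xi+(1+2\xi)\kappa\big)\,w_S.
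\]
The last step uses $w_S\ge\xi/F$ and $w_S\ge(1-\xi)\tau_S/\kappa$. Thus $\bar X$ is $(1+\kappa+\epsilon)$-stable.

Now assume \eqref{eq:adm}. Since $w_f\ge\xi/F$, inequalities \eqref{eq:scale}, \eqref{eq:fair} and \eqref{eq:growth} give
\[
e^{\gamma\sigma_f}\le\gamma(1+5\xi)(1+\delta)F/\xi\le2\gamma F/\xi.
\]
Each iteration increases $\sum_f\sigma_f$ by $\eta$. So there are at most $2(F/\xi)\ln(2\gamma F/\xi)$ iterations, which is polynomial because $\gamma\le\kappa\le m$. The rounding and the bound $X\le2a$ keep the encoding length of $X$ polynomial throughout.

The final $X$ is $(1+\beta)$-stable by Lemma~\ref{lem:test}, and the output $X'=X/(1+5\xi)$ is a plan by Lemma~\ref{lem:reserve}. For any coalition whose strategies have sum $Z$, some member $f$ therefore satisfies
\[
\theta^f(X'+Z)\le\theta^f(X+Z)\le(1+\beta)\,\theta^f(X)\le(1+\beta)(1+5\xi)\,\theta^f(X').
\]
The last factor is at most $(1+\gamma)(1+7\xi)=1+\gamma+\epsilon$.

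For the final statement, choose a rational $\gamma'$ between $1+2\ln\kappa$ and $1+2\ln\kappa+\epsilon/2$. We claim that $\gamma=\min\{\kappa,\gamma'\}$ is admissible. If $\gamma'<\kappa$, then $\kappa>e$, because $t\le1+2\ln t$ on $[1,e]$. Hence $\gamma'>3$, and $\gamma'-\ln\gamma'\ge\gamma'-\ln\kappa\ge1+\ln\kappa$. This proves the claim. Now apply the first statement with $\epsilon/2$.
\end{proof}

For large $\kappa$, the value $\gamma=\lceil\ln\kappa+\ln\ln\kappa+2\rceil$ is admissible, so the factor improves to $\ln\kappa+\ln\ln\kappa+O(1)$. The proof uses only the properties of $\theta^f$ listed in Section~2 and their linear programming description. It therefore applies to other interdiction objectives with those properties.

\begin{example}
In the random instances of \cite{SHLUS15}, all costs lie in $[1,5]$. Then $\kappa\le5$, and $\gamma=\min\{\kappa,4\}$ is admissible because $4-\ln4>1+\ln5$. Algorithm~\ref{alg:reserve} yields a $(5+\epsilon)$-strong equilibrium of every such instance, whatever its size, topology or budgets.
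\end{example}

\subsection{Reaching the Factor Two}

When $\kappa=1$, Theorem~\ref{thm:main} matches the lower bound of Theorem~\ref{thm:lower} up to $\epsilon$. The same factor can be reached whenever the number of cost types is bounded. This includes every game with a bounded number of agents.

\begin{theorem}\label{thm:types}
For each fixed $k$, a $(2+\epsilon)$-strong equilibrium of a continuous DSPI game with $k$ cost types can be computed in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $\xi=\min\{\epsilon/3,1/10\}$, $\delta=\xi^3/(3F)$ and $N=\lceil F/(\delta\xi)\rceil$. Consider each of the at most $(N+1)^k$ points $q'\in\Delta$ whose coordinates are multiples of $1/N$. Compute $\bar X$ by Lemma~\ref{lem:fair} with the weights $w(q')$ of \eqref{eq:wq}, and return it if $\LP(\bar X,1+3\xi,1)$ is infeasible. By Lemma~\ref{lem:test}, it remains to show that some $q'$ passes this test.

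Take $q$, $w$ and $v$ from Lemma~\ref{lem:negishi}, and a grid point $q'$ within $1/N$ of $q$ in each coordinate. Then $w_f\le(1+\delta)w_f(q')$ for all $f$. Put $r_f=\theta^f(\bar X)/v_f$. Inequalities \eqref{eq:fair} and \eqref{eq:negishi} give
\[
\sum_fw_f/r_f\le(1+\delta)^2\le1+3\delta\qquad\text{and}\qquad\sum_fw_fr_f\le1.
\]
Since $r_f+1/r_f\ge2$, the first of these implies $\sum_fw_fr_f\ge1-3\delta$. Adding the two gives $\sum_fw_f(r_f-1)^2/r_f\le3\delta$. Hence $(r_f-1)^2/r_f\le\xi^2$, and so $r_f\ge1-\xi$, for every $f$.

Suppose that $(y,z)$ solves $\LP(\bar X,1+3\xi,1)$, and let $W=\sum_fw_fy_f$. Then $W\ge\xi/F$, so $3\delta\le\xi^2W$. Applying \eqref{eq:negishi} with $Y=\bar X$ gives
\[
1-3\delta+(1+3\xi)(1-\xi)W\le1+\frac W{1-\xi}.
\]
Thus $(1+3\xi)(1-\xi)\le1/(1-\xi)+\xi^2$, which is false for $0<\xi\le1/10$.
\end{proof}

The factor $2$ is unlikely to be attainable in polynomial time without a restriction on the costs. We prove the following result in Appendix~\ref{app:hard}.

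\begin{theorem}\label{thm:hard}
Consider continuous DSPI games with unit budgets, zero initial lengths and arbitrary agent-dependent costs. Computing a $(2+\delta)$-strong equilibrium, with $1/\delta$ given in unary, is PPAD-hard. Under the exponential time hypothesis for PPAD, there is a constant $\delta>0$ for which the problem has no polynomial-time algorithm.
\end{theorem}

\subsection{Incremental Gauss-Seidel Algorithm (Algorithm 2)}

Algorithm~\ref{alg:reserve} needs a coordinator who knows all the data. No coordinator is needed to guard against deviations by single agents. We change the Gauss-Seidel method of \cite{SHLUS15} in two ways. Each agent begins with a small investment in every arc, and afterwards it only adds to its strategy. Setting aside a uniform investment before acting greedily is a device from online fair division \cite{BGHJMS23}.

\begin{algorithm}[ht]
\caption{Incremental Gauss-Seidel Algorithm}\label{alg:gs}
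\begin{algorithmic}
\State Let $N=\lceil\log_2m\rceil$. Each agent $f$ sets $x^f\leftarrow a^f/(m(N+1))$ and takes $N$ tokens.
\Repeat
\For{each agent $f$ that has a token, in any order}
\State With $X=\sum_gx^g$, find $z\ge0$ maximizing $\theta^f(X+z)$ subject to $\norm z_f\le1/(N+1)$.
\State \textbf{if} $\theta^f(X+z)\ge2\,\theta^f(X)$ \textbf{then} set $x^f\leftarrow x^f+z$ and discard one token.
\EndFor
\Until{a full pass makes no update.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gs}
On every continuous DSPI game, Algorithm~\ref{alg:gs} stops after at most $F\lceil\log_2m\rceil$ updates, at a $(\lceil\log_2m\rceil+2)$-approximate Nash equilibrium. It can be implemented in polynomial time.
\end{theorem}

\begin{proof}
The initial investment and each of the $N$ tokens use at most $1/(N+1)$ of a budget. So the profile is feasible and there are at most $FN$ updates. In an agent's linear program, $X$ appears only in the right-hand side. If basic optimal solutions are used, each update multiplies a common denominator of the data and the profile by a subdeterminant of a fixed integer matrix. Encoding lengths therefore remain polynomial.

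Let $X$ be the final plan. If agent $f$ still has a token, then for each of its strategies $z$, concavity gives
\[
\frac{N\theta^f(X)+\theta^f(X+z)}{N+1}\le\theta^f\Big(X+\frac z{N+1}\Big)<2\,\theta^f(X).
\]
Thus $\theta^f(X+z)<(N+2)\,\theta^f(X)$.

If agent $f$ has no token, then its payoff has doubled $N$ times. That payoff never decreases, and by \eqref{eq:scale} it was initially at least $\theta^f(a)/(m(N+1))$. Hence $\theta^f(X)\ge\theta^f(a)/(N+1)$. No plan gives agent $f$ more than $\theta^f(a)$, which completes the proof.
\end{proof}

\subsection{Efficiency Losses}

When all agents have the same cost vector, $K$ is the feasible set of the central planner of \cite{SHLUS15}, who pools the budgets. The \emph{efficiency loss} of a plan $X$ is then $\max_{Y\in K}\sum_f\theta^f(Y)$ divided by $\sum_f\theta^f(X)$. Selecting a good exact equilibrium does not control this loss.

\begin{example}
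Take an arc $(s,v)$ of cost $2$ and arcs $(v,t^1),\dots,(v,t^F)$ of cost $1$, with common source $s$, unit budgets and zero initial lengths. For agent $f$, spending everything on $(v,t^f)$ is strictly dominant. Each payoff at the unique Nash equilibrium is therefore $1$. A planner who lengthens only $(s,v)$ gives every agent $F/2$.
\end{example}

\begin{proposition}\label{prop:eff}
Consider any continuous DSPI game, a plan $Y$, and $0\le\lambda<1$. In time polynomial in the input size and $1/\epsilon$, one can compute an $\alpha$-strong equilibrium, with
\[
\alpha=1+\frac{1+2\ln\kappa+\epsilon}{1-\lambda},
\]
in which every agent $f$ receives at least $\lambda\,\theta^f(Y)$. In particular, with identical costs one can compute a $(3+\epsilon)$-strong equilibrium whose efficiency loss is at most $2$.
\end{proposition}

\begin{proof}
The game with initial lengths $d^0+\lambda Y$ and budgets $(1-\lambda)b^f$ has the same heterogeneity $\kappa$. Let $X'$ be the plan that Theorem~\ref{thm:main} gives for this game, and put $X=\lambda Y+X'\in K$. Then $\theta^f(X)\ge\theta^f(\lambda Y)\ge\lambda\,\theta^f(Y)$.

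Let a coalition in the original game choose strategies with sum $Z$. It can afford $(1-\lambda)Z$ in the reduced game. By concavity and the stability of $X'$, some member $f$ satisfies
\[
\lambda\,\theta^f(X)+(1-\lambda)\,\theta^f(X+Z)\le\theta^f\big(X+(1-\lambda)Z\big)\le(2+2\ln\kappa+\epsilon)\,\theta^f(X).
\]
So $X$ is $\alpha$-stable. For the last statement, take $\lambda=1/2$, let $Y$ solve the planner's linear program, and replace $\epsilon$ by $\epsilon/2$.
\end{proof}

\section{Conclusions and Open Problems}

For continuous shortest path interdiction games, $2$ is the smallest factor at which approximate strong equilibria always exist. This factor can be approached in polynomial time when the number of cost types is bounded. For arbitrary costs, polynomial time suffices for a factor logarithmic in their heterogeneity. In addition, a planner can secure half of every agent's payoff under any target plan while less than doubling the guarantee of Theorem~\ref{thm:main}.

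The main remaining gap concerns arbitrary costs, where our hardness result applies only near the factor $2$ and our algorithm gives $\ln\kappa+\ln\ln\kappa+O(1)$. Also, Theorems~\ref{thm:lower} and~\ref{thm:hard} rely on coalitions, so they do not determine the best polynomial-time factor for Nash equilibria. Finally, all our upper bounds use concavity, and discrete interdiction will require different methods.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

An \emph{additive $\epsilon$-equilibrium} of a bimatrix game with payoffs in $[0,1]$ is a pair of mixed strategies from which neither player can gain more than $\epsilon$. We use two known results. Finding one is PPAD-hard when $1/\epsilon$ is given in unary \cite{CDT09}. Under the exponential time hypothesis for PPAD, which states that \textsc{End-of-Line} instances of size $n$ require time $2^{\widetilde\Omega(n)}$, there is a constant $\epsilon>0$ for which no polynomial-time algorithm finds one \cite{Rub16}.

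Let $1/\delta\ge400$ be an integer. It suffices to reduce the search for an additive $1120\delta$-equilibrium to the search for a $(2+\delta)$-strong equilibrium, in time polynomial in the input size and $1/\delta$. The reduction combines the encoding of bimatrix games by Leontief economies \cite{CSVY06} with the replication argument of Debreu and Scarf \cite{DS63}.

\paragraph{Symmetrization.}
Given a bimatrix game, apply $t\mapsto(1+t)/2$ to every payoff to obtain matrices $R$ and $C$ with entries in $[1/2,1]$. Let
\[
B=\begin{pmatrix}0&R\\C^{\mathsf T}&0\end{pmatrix},
\]
and let $n$ be the order of $B$. The \emph{regret} of a probability vector $p$ is $\max_g(Bp)_g-p^{\mathsf T}Bp$.

Suppose that $p$ has regret $\epsilon<3/32$. Each of the two blocks of $p$ has mass at least $1/4$. Otherwise, the heavier block would have mass above $3/4$ and payoffs below $1/4$, while the lighter block would have payoffs above $3/8$, giving regret above $3/32$. A player's regret in $(R,C)$ at the normalized blocks, multiplied by the two masses, is at most $\epsilon$. The normalized blocks therefore form an additive $32\epsilon$-equilibrium of the original game. Since $35\delta<3/32$, it remains to find $p$ with regret at most $35\delta$.

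\paragraph{The interdiction game.}
Let $M_{gh}=1+B_{gh}\in[1,2]$; replacing $B$ by $M$ does not change regrets. Put
\[
L=2/\delta,\qquad H=2n/\delta^2,\qquad N=4n^3L^2/\delta^3.
\]
There is an agent $(h,j)$ for each \emph{class} $h\in\{1,\dots,n\}$ and each $j\in\{1,\dots,N\}$. It has its own source and target, joined by $n$ parallel arcs $e(h,j,1),\dots,e(h,j,n)$ of initial length $0$. The arc $e(h,j,g)$ costs $M_{gh}$ to every agent of class $g$ other than $(h,j)$ itself. All other costs are $H$, and all budgets are $1$.

Take a $(2+\delta)$-strong equilibrium with payoffs $v_{hj}$, and define
\[
u_h=\frac\delta n+\frac1N\sum_jv_{hj}.
\]
Fix $g$. Each arc $e(h,j,g)$ has length at least $v_{hj}$. Class $g$ has total budget $N$, and the total length bought at cost $H$ is at most $nN/H$. Hence $\sum_{h,j}M_{gh}v_{hj}\le N+2nN/H\le(1+\delta)N$, and so
\begin{equation}\label{eq:load}
(Mu)_g\le1+3\delta\qquad\text{for all }g.
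\end{equation}
In particular $u_h\le2$. Let $r$ be the Perron root of the positive matrix $M\operatorname{diag}(u)$.

\paragraph{Stability forces $r\ge1-4\delta$.}
Suppose that $r<1-4\delta$, so that $(1+3\delta)(1+\delta)r\le1$. Let $y$ be a right Perron vector whose largest entry is $1$. The entries of $M$ lie in $[1,2]$, so $y_h\ge1/2$ for all $h$. The integers $k_h=\lceil Ly_h\rceil$ satisfy
\[
2\le k_h\le L\qquad\text{and}\qquad Ly_h\le k_h\le(1+\delta)Ly_h.
\]

Call agent $(h,j)$ \emph{poor} if $v_{hj}\le u_h$. By Markov's inequality, each class has at least $\delta N/(2n)\ge L$ poor agents. Form a coalition $S$ by choosing $k_h$ poor agents uniformly at random from each class $h$, independently across classes. Given that one agent is chosen, any other is chosen with probability at most $2nL/(\delta N)$. Each agent buys total length at most $1$, and $|S|\le nL$. So the expected total length that members have placed on the arcs of other members is at most
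\[
\frac{2n^2L^2}{\delta N}=\frac{\delta^2}{2n}.
\]
Fix a coalition $S$ that meets this bound. Each agent has placed at most $1/H=\delta^2/(2n)$ on its own arcs. If the coalition withdraws all its purchases, a member of class $h$ therefore loses at most $\delta^2/n\le\delta u_h$.

Now let the coalition add $(1+3\delta)u_h$ to every arc of every member $(h,j)$. The purchase on $e(h,j,g)$ is shared equally among the members of class $g$ other than $(h,j)$. By symmetry, all members of class $g$ pay the same amount. Together they pay
\[
(1+3\delta)\sum_hM_{gh}u_hk_h\le(1+3\delta)(1+\delta)\,rLy_g\le k_g,
\]
so the deviation is affordable. Each member $(h,j)$ receives at least $v_{hj}+(1+2\delta)u_h$. This exceeds $(2+\delta)v_{hj}$, because $u_h\ge v_{hj}$ and $u_h>0$. The contradiction shows that $r\ge1-4\delta$.

\paragraph{Recovering the equilibrium.}
Let $\mu$ be the left Perron vector whose entries sum to $1$, so that $r\mu_h=u_h\sum_g\mu_gM_{gh}\ge u_h$. Put $U=\sum_hu_h$ and $p=u/U$. Summing the eigenvector equations gives $r=\mu^{\mathsf T}Mu\le2U$. Hence $p\le2\mu$ and $U\ge r/2\ge2/5$. By \eqref{eq:load},
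\[
\max_g(Mu)_g-p^{\mathsf T}Mu\le\sum_gp_g\big(1+3\delta-(Mu)_g\big)\le2\sum_g\mu_g\big(1+3\delta-(Mu)_g\big)=2(1+3\delta-r)\le14\delta.
\]
Dividing by $U$ shows that $p$ has regret at most $35\delta$. The vector $p$ is computed directly from the equilibrium payoffs, so the reduction runs in polynomial time.\qed

\end{document}
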